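\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\vars}{\mathit{vars}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\mcg}{\mathit{mcg}}
\newcommand{\enforce}{\triangleleft}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Anti-unification of Goals of Width $r$: the Best Polynomial-Time Exponent is $1/r$ unless FPT $=$ W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To anti-unify two goals of a constraint logic program is to find a set of literals that occurs in both, up to a renaming of variables. Yernaux and Vanhoof showed that finding a largest such set is NP-hard, and proposed a polynomial-time abstraction that has no approximation guarantee. In this work we determine how much of the optimum can be guaranteed. Let $M$ be the optimum, and let the constant $r\ge2$ bound the number of variables per literal. We give a deterministic polynomial-time algorithm that returns at least $M^{1/r}/(2r+1)$ literals. We prove that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm guarantees $\Omega(M^{1/r+\varepsilon})$ literals for any $\varepsilon>0$, even when one goal is promised to generalize the other. Under the same assumption, the proof excludes polynomial-time $q^{1-\varepsilon}$-approximation of binary constraint satisfaction problems on $q$ variables, which Dinur and Manurangsi had excluded under the Exponential Time Hypothesis.
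\end{abstract}

\section{Introduction and motivation}

Anti-unification extracts from several symbolic expressions the structure that they share. In constraint logic programming (CLP) the expressions of interest are goals, that is, unordered sets of atoms and constraints. For instance, the goals
\[\{f(X),\,g(X,Y),\,h(Y)\}\qquad\mbox{and}\qquad\{g(R,S),\,f(R),\,h(R)\}\]
both contain a renamed copy of $\{f(A),g(A,B)\}$, and no larger goal has this property. The size of such a \textit{maximal common generalization} measures how similar two goals are, which makes it useful in clone detection.

Yernaux and Vanhoof~\cite{YV19} introduced this problem. They proved that it is NP-complete to decide whether one goal is itself a generalization of the other. They also gave a local search that computes a so-called $k$-swap stable generalization in polynomial time for fixed $k$, and later extended the study to other generalization relations~\cite{YV22}. These results leave open how close to the optimum an efficient algorithm can get. The hardness theorem only excludes exact solutions, and a $k$-swap stable generalization can have constant size while the optimum is arbitrarily large (Example~\ref{ex:swap}).

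In this work we settle the exponent of the best guarantee, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. Suppose that each literal has at most $r$ variables, for a constant $r\ge2$, and let $M$ be the optimum. Then $\Omega(M^{1/r})$ common literals can always be found in polynomial time. Under the assumption, $\Omega(M^{1/r+\varepsilon})$ cannot, even if the first goal is entirely contained in the second up to renaming. The lower bound is our main result. It replaces the gap between $M$ and $M-1$ in~\cite{YV19} by the gap between $M$ and $M^{1/r+\varepsilon}$, at the price of an assumption stronger than $\mathrm{P}\ne\mathrm{NP}$.

The closest earlier results concern problems that embed in the case $r=2$. For maximum quadratic assignment on $v$ vertices, Makarychev, Manokaran and Sviridenko~\cite{MMS} give an $O(\sqrt v)$-approximation, and exclude the ratio $2^{\log^{1-\varepsilon}v}$ unless NP has randomized quasi-polynomial algorithms. These bounds are in terms of the input size and are incomparable with ours. For binary constraint satisfaction on $q$ variables, Dinur and Manurangsi~\cite{DM} exclude the ratio $q/2^{(\log q)^{1/2+\varepsilon}}$ under the Exponential Time Hypothesis (ETH). For the densest subgraph on $q$ vertices, Manurangsi, Rubinstein and Schramm~\cite{MRS} exclude every ratio $o(q)$ under a strong average-case hypothesis on planted cliques. These two results have sharper lower-order terms than ours, but need stronger assumptions. The difference matters: ETH implies $\mathrm{FPT}\ne\mathrm{W}[1]$~\cite{CHKX}, but a refutation of ETH has been announced~\cite{OpenAI}, and it is not known to affect $\mathrm{FPT}\ne\mathrm{W}[1]$~\cite{KPSXZ}.

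Under $\mathrm{FPT}\ne\mathrm{W}[1]$ itself, a line of work started by Lin~\cite{Lin} recently showed that cliques of size $q$ cannot be told from cliques of size $q^{\varepsilon}$~\cite{Subspace}. This is not enough here, because $q$ vertices without a large clique may still span almost all possible edges. We need graphs in which the relevant sets of $q$ vertices span only $q^{1+\varepsilon}$ edges. To our knowledge, such a gap has not been derived from $\mathrm{FPT}\ne\mathrm{W}[1]$ before.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hard} proves the lower bound, Section~\ref{sec:algo} presents the matching algorithm, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Constraint logic programming essentials}

Only the syntax of CLP is needed, and we take it from~\cite{YV19}. Terms are built from variables, constants and function symbols. A \textit{constraint} applies a constraint predicate to terms, an \textit{atom} applies an ordinary predicate to variables, and a \textit{literal} is either of these. A \textit{goal} is a finite set of literals. We write $\vars(A)$ for the set of variables of an expression $A$. A goal has \textit{width} $r$ if $|\vars(A)|\le r$ for each of its literals $A$. A \textit{renaming} is an injective map from variables to variables. The two input goals $G_1$ and $G_2$ have no variable in common, and $N$ denotes their total length.

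\subsection{Generalization principles}

\begin{definition}[Generalization~\cite{YV19}]
We write $G\preceq G'$ if $G\rho\subseteq G'$ for some renaming $\rho$. A \emph{common generalization} of $G_1$ and $G_2$ is a goal $G$ with $G\preceq G_1$ and $G\preceq G_2$. The largest cardinality of such a goal is denoted by $\mcg(G_1,G_2)$.
\end{definition}

It is convenient to describe a generalization by the variables it identifies.

\begin{definition}[Correspondence]
A \emph{link} is a pair in $\vars(G_1)\times\vars(G_2)$. A \emph{correspondence} $\rho$ is a set of links no two of which share a variable. We view it as a renaming and put
\[\phi(\rho)=\{A\in G_1\mid \vars(A)\subseteq\dom(\rho)\mbox{ and }A\rho\in G_2\}.\]
\end{definition}

Each $\phi(\rho)$ is a common generalization. Conversely, if $G\rho_1\subseteq G_1$ and $G\rho_2\subseteq G_2$, the links $(X\rho_1,X\rho_2)$ with $X\in\vars(G)$ form a correspondence $\rho$ with $G\rho_1\subseteq\phi(\rho)$. Hence $\mcg(G_1,G_2)=\max_\rho|\phi(\rho)|$.

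In~\cite{YV19}, a generalization is seen as a set of pairs of matched literals. It is \textit{$k$-swap stable} if it cannot be enlarged after replacing at most $k$ of its pairs. This does not make it large.

\begin{example}\label{ex:swap}
For $M>k+1$, consider
\begin{gather*}
G_1=\{a_1(X),\dots,a_{k+1}(X),\,b_1(X),\dots,b_M(X)\},\\
G_2=\{a_1(Y),\dots,a_{k+1}(Y),\,b_1(Z),\dots,b_M(Z)\}.
\end{gather*}
Matching the $k+1$ literals $a_i$ is $k$-swap stable, since any replacement keeps a pair that links $X$ to $Y$. Yet $\mcg(G_1,G_2)=M$.
\end{example}

Deciding whether an $n$-vertex graph has a clique of size $K$ is W[1]-complete~\cite{DF}. The assumption $\mathrm{FPT}\ne\mathrm{W}[1]$ therefore says that this cannot be done in time $f(K)\,n^{O(1)}$ with $f$ computable and the exponent independent of $K$. All algorithms below are deterministic, and logarithms are binary.

\section{Hardness of approximate anti-unification}\label{sec:hard}

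The problem MCGP of~\cite{YV19} asks whether $G_1\preceq G_2$. We relax it as follows.

\begin{definition}[Gap-MCGP]
Let $0<\theta<1$. An algorithm solves \emph{Gap-MCGP$(\theta)$} if it accepts whenever $G_1\preceq G_2$ and rejects whenever $\mcg(G_1,G_2)<|G_1|^\theta$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $r\ge2$ and $1/r<\theta<1$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, Gap-MCGP$(\theta)$ cannot be solved in polynomial time on any of the following classes:
\begin{enumerate}
\item[(a)] goals of width $r$ made of atoms;
\item[(b)] goals of width $r$ made of constraints over one constraint predicate, one unary function symbol and one constant;
\item[(c)] goals made of atoms over a single predicate of arity $2r$.
\end{enumerate}
\end{theorem}

We derive this from a statement about graphs. When the vertices of a graph are split into parts, a \textit{selection} is a set with at most one vertex from each part.

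\begin{theorem}\label{thm:graph}
Fix an integer $C\ge9$. There are a computable function $n_0$ and an algorithm with the following behaviour. Its input is an integer $K\ge2$ and a graph $\Gamma$ on $n\ge n_0(K)$ vertices. With $m=\lceil\log n\rceil$, it outputs a $q$-partite graph $\Gamma^*$, where $m^C/2<q\le m^C$, such that:
\begin{enumerate}
\item[(i)] if $\Gamma$ has a $K$-clique, then $\Gamma^*$ has a clique with one vertex in each part;
\item[(ii)] otherwise, every nonempty selection induces a subgraph of $\Gamma^*$ of minimum degree less than $m^8$.
\end{enumerate}
The running time is $n^{O(1)}$, with an exponent that depends only on $C$.
\end{theorem}

The idea is to encode a $K$-clique by a list of univariate polynomials that can be tested at any point of a field. A vertex of $\Gamma^*$ claims the value of the list at one point, together with a small portion of the list itself. In a dense selection these portions propagate along short paths. This forces many claimed values to come from a single list, which then encodes a clique.

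The parameters are as follows. Let $L=4C$. Let $h$ be the largest power of two with $h^{40L^2}\le m$, and let $e=\lceil m/\log h\rceil$. Let $q$ be the largest power of two not exceeding $m^C$, and let $\F$ be the field with $q$ elements. Since $h$ grows like a fixed power of $m$, we can choose a computable $n_0$ so that
\[h>2K^3,\qquad h\ge2L^2\log q,\qquad \log h\ge\frac{\log m}{80L^2},\qquad \sqrt m\le e\le\frac{2m}{\log h}\le m,\]
and so that $m$ is large enough for Lemma~\ref{lem:linked} below.

\subsection{A polynomial test for cliques}

The test uses low-degree extensions and their restrictions to curves, which are standard in probabilistic proof checking~\cite{ALMSS}. Vector-valued encodings were brought to parameterized gap reductions in~\cite{Lin,GLRSW}.

Fix $I\subseteq\F$ with $|I|=h$. As $h^e\ge n$, we may give the vertices of $\Gamma$ distinct names in $I^e$. Let $E$ be the polynomial in $2e$ variables, of degree less than $h$ in each, whose value at $(s,s')\in I^e\times I^e$ is $0$ if $s$ and $s'$ name adjacent vertices and $1$ otherwise. Lagrange interpolation evaluates $E$ anywhere in time $n^{O(1)}$, because $h^{e}\le 2^mh$.

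Fix distinct $a_1,\dots,a_K\in\F$ and a set $Z\subseteq\F$ of size $K(K-1)$, and put $V(z)=\prod_{x\in Z}(z-x)$. By interpolation, choose polynomials $\alpha,\beta$ of degree less than $K^2$ such that $(\alpha(x),\beta(x))$ runs through all pairs $(a_j,a_{j'})$ with $j\ne j'$ as $x$ runs through $Z$. Define
\[\PP=\{(\gamma\circ\alpha,\ \gamma\circ\beta,\ R,\ R')\mid \gamma,R,R'\in\F[z],\ \deg\gamma<K,\ \deg R<h^2,\ \deg R'<h^2\}.\]
This is a vector space over $\F$ of dimension at most $3h^2$. A \textit{row} is an element of $(\F^4)^e$. Evaluating a list $g\in\PP^e$ at a point $w\in\F$ gives a row $g(w)$.

\begin{definition}[Test]
A row with entries $(s_i,s_i',t_i,t_i')$, $0\le i<e$, \emph{passes at} $w\in\F$ if
\[E(s,s')=V(w)\sum_{i<e}w^{ih^2}t_i\qquad\mbox{and}\qquad\prod_{x\in I}(s_i-x)=V(w)\,t_i'\quad\mbox{for all }i.\]
\end{definition}

\begin{lemma}\label{lem:test}
If $\Gamma$ has a $K$-clique, there is $g\in\PP^e$ such that $g(w)$ passes at $w$ for every $w\in\F$. Conversely, if for some $g\in\PP^e$ the row $g(w)$ passes at $w$ for $m^2$ points $w$, then $\Gamma$ has a $K$-clique.
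\end{lemma}
\begin{proof}
Given a clique, choose polynomials $\gamma=(\gamma_i)_{i<e}$ of degree less than $K$ such that $\gamma(a_j)$ names its $j$-th vertex. The polynomial $E(\gamma\circ\alpha,\gamma\circ\beta)$ vanishes on $Z$ and has degree less than $2ehK^3<eh^2$. It can thus be written as $V\sum_{i<e}z^{ih^2}R_i$ with $\deg R_i<h^2$. Each $\prod_{x\in I}(\gamma_i\circ\alpha-x)$ vanishes on $Z$ and has degree less than $h^2$, so it equals $VR_i'$ with $\deg R_i'<h^2$. Take $g_i=(\gamma_i\circ\alpha,\gamma_i\circ\beta,R_i,R_i')$.

For the converse, write each $g_i$ in this form. Substituting $g(z)$ in the test gives equations between polynomials in $z$ of degree less than $eh^2+K^2<m^2$. They hold at $m^2$ points, so they hold identically. On $Z$ their right-hand sides vanish. The second family of equations then gives $\gamma(a_j)\in I^e$ for every $j$, and the first gives $E(\gamma(a_j),\gamma(a_{j'}))=0$ for $j\ne j'$. So the $\gamma(a_j)$ name $K$ pairwise adjacent vertices.
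\end{proof}

\subsection{Almost independent sets}

The portions held by the vertices are governed by the following set system, built by polynomial hashing~\cite{WC}.

\begin{lemma}\label{lem:sets}
In time polynomial in $m$ one can construct a set $\Omega$ of even size at most $\sqrt m$, and subsets $S_w\subseteq\Omega$ of size $|\Omega|/h^2$ for $w\in\F$, with the following property. For $T\subseteq\F$ write $S_T=\bigcap_{w\in T}S_w$. If $T_1,\dots,T_J\subseteq\F$ are pairwise disjoint and $1\le|T_i|\le L$, then the fraction of $\Omega$ outside $S_{T_1}\cup\dots\cup S_{T_J}$ is at most
\[h^{4L}\left(1/J+3h^{1-9L}\right).\]
\end{lemma}
\begin{proof}
Let $\F_0$ be the field with $h^{9L}$ elements, and fix $W\subseteq\F_0$ of size $|\F_0|/h^2$. Assign to the elements $w\in\F$ distinct polynomials $f_w$ over $\F_0$ with coefficients in $\{0,1\}$ and degree less than $\log q$. Let $\Omega$ consist of the pairs $(x,P)$, where $x\in\F_0$ and $P$ is a polynomial over $\F_0$ of degree less than $2L$. Put
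\[S_w=\{(x,P)\in\Omega\mid P(f_w(x))\in W\}.\]
Then $|\Omega|=h^{9L(2L+1)}\le h^{20L^2}\le\sqrt m$ and $|S_w|=|\Omega|/h^2$.

Draw $(x,P)$ uniformly and let $|T|\le2L$. The values $f_w(x)$, $w\in T$, fail to be distinct with probability at most $2L^2(\log q)/h^{9L}\le\xi$, where $\xi=h^{1-9L}$. For any $x$ that makes them distinct, their images under $P$ are independent and uniform. Hence $|\Pr[S_T]-h^{-2|T|}|\le\xi$.

Let $Y_i$ be $h^{2|T_i|}$ times the indicator of $S_{T_i}$, and let $Y$ be the average of the $Y_i$. We have $\mathbb{E}Y_i\ge1-\xi h^{4L}$ and $\mathbb{E}Y_i^2\le h^{4L}$. By disjointness, $\mathbb{E}Y_iY_j\le1+\xi h^{4L}$ for $i\ne j$. Therefore
\[\Pr[Y=0]\le\mathbb{E}(Y-1)^2\le\frac{h^{4L}}{J}+(1+\xi h^{4L})-2(1-\xi h^{4L})+1=h^{4L}\Bigl(\frac1J+3\xi\Bigr).\qedhere\]
\end{proof}

\subsection{Short disjoint paths}

Call a path \textit{short} if it has at least one and at most $L$ internal vertices. Call two distinct vertices \textit{well joined} if there are $m$ internally disjoint short paths between them. The next proof adapts the sampling and girth argument used by Bodwin and Patel for fault-tolerant spanners~\cite{BP}.

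\begin{lemma}\label{lem:linked}
Let $m$ be large enough in terms of $C$. Every nonempty graph $H$ with at most $m^C$ vertices and minimum degree at least $m^8$ contains $m^2$ pairwise well joined vertices.
\end{lemma}
\begin{proof}
Let $H$ have $v$ vertices. Put each vertex in a set $B$ independently with probability $m^{-5}$. By Chernoff's bound, a given vertex has fewer than $m^2$ neighbours in $B$ with probability $\exp(-\Omega(m^3))$. By Markov's inequality, $|B|\le2v/m^5$ with probability at least $1/2$. As $v\le m^C$, we can fix $B$ such that $|B|\le2v/m^5$ and every vertex has at least $m^2$ neighbours in $B$.

Suppose the lemma fails. Then each $w\notin B$ has distinct neighbours $x_w,y_w\in B$ that are not well joined. Take a maximal family of internally disjoint short paths between them, and let $D_w$ be the set of their internal vertices. Then $|D_w|<Lm$, the vertices $x_w$ and $y_w$ lie outside $D_w$, and every short path from $x_w$ to $y_w$ meets $D_w$.

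Now mark each vertex independently with probability $p=1/(2Lm)$. Call $w\notin B$ \textit{clean} if $w$, $x_w$ and $y_w$ are marked and no vertex of $D_w\setminus\{w\}$ is marked. This has probability at least $p^3(1-pLm)=p^3/2$. At least $v/2$ vertices lie outside $B$, so some marking has at least $p^3v/4=v/(32L^3m^3)$ clean vertices. Fix it, and form a multigraph on $B$ with one edge $x_wy_w$ for each clean $w$.

Suppose this multigraph has a cycle of length $j$ with $2\le j\le2C$, and let $w$ give one of its edges. Replace every other edge $x_uy_u$ of the cycle by the path $x_u,u,y_u$. The result is a path of $H$ from $x_w$ to $y_w$ with $2j-3$ internal vertices, all marked and different from $w$. It is short and avoids $D_w$, which is impossible.

The multigraph is thus simple and has no cycle of length at most $2C$. It has at most $|B|(|B|^{1/C}+1)$ edges. Indeed, it would otherwise have a subgraph of minimum degree above $|B|^{1/C}+1$, in which a breadth-first search of depth $C$ would reach more than $|B|$ distinct vertices. Consequently
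\[\frac{v}{32L^3m^3}\le2m|B|\le\frac{4v}{m^4},\]
which is false for $m>128L^3$.
\end{proof}

\subsection{The gap reduction}

We first fix a Reed--Solomon encoding. Identify $\Omega$ with a subset of $\F$ and put $b=\lceil2e/|\Omega|\rceil$, so that $b|\Omega|\le3e$. Let $y$ be a list of $e$ elements of any vector space over $\F$. Pad it with zeros, cut it into $b$ blocks of length $|\Omega|/2$, and read each block as the coefficients of a polynomial. For $\omega\in\Omega$, let $y[\omega]$ be the list of the values of these $b$ polynomials at $\omega$. We use two properties.
\begin{itemize}
\item By interpolation, each entry of $y$ is a linear combination of the entries of the lists $y[\omega]$, where $\omega$ ranges over any set of at least $|\Omega|/2$ elements of $\Omega$.
\item Encoding commutes with evaluation: $g[\omega](w)=g(w)[\omega]$ for $g\in\PP^e$ and $w\in\F$.
\end{itemize}

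\begin{definition}[The graph $\Gamma^*$]
There is one part for each $w\in\F$. A vertex of part $w$ consists of a row $y_w$ that passes at $w$, together with a \emph{column} $g_{w,\omega}\in\PP^b$ for each $\omega\in S_w$. Two vertices from distinct parts $u$ and $w$ are adjacent if
\begin{enumerate}
\item[(A1)] $g_{u,\omega}=g_{w,\omega}$ for all $\omega\in S_u\cap S_w$, and
\item[(A2)] $g_{w,\omega}(u)=y_u[\omega]$ for all $\omega\in S_w$, and $g_{u,\omega}(w)=y_w[\omega]$ for all $\omega\in S_u$.
\end{enumerate}
\end{definition}

The use of overlapping sets and short paths to propagate agreement is inspired by Dinur and Manurangsi~\cite{DM}. Here the paths also tie the row at one end to the columns at the other end.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\textit{Size.} A row consists of $4e$ field elements. The columns of a vertex are described by at most $(|\Omega|/h^2)\cdot b\cdot3h^2\le9e$ field elements. A part therefore has at most $q^{13e}\le2^{2080\,CL^2m}$ candidate vertices. This is polynomial in $n$ with an exponent independent of $K$, and so is the time needed to run the tests and list the edges.

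\textit{Property (i).} Take $g$ from Lemma~\ref{lem:test}. In part $w$ choose the row $g(w)$ and the columns $g[\omega]$, $\omega\in S_w$. Any two of these vertices satisfy (A1) and (A2).

\textit{Property (ii).} Suppose a nonempty selection induces a graph $H$ of minimum degree at least $m^8$. We show that $\Gamma$ has a $K$-clique. Identify each vertex of $H$ with the index of its part. Lemma~\ref{lem:linked} gives a set $U$ of $m^2$ vertices that are pairwise well joined in $H$. We claim:
\begin{quote}
$(*)$ For every $U'\subseteq U$ with $|U'|\le h^3$, there is $g\in\PP^e$ such that $g(u)=y_u$ for all $u\in U'$.
\end{quote}

Choose $U''\subseteq U\setminus U'$ of size $h^{4L+1}$. For each pair $(w,u)\in U''\times U'$, fix $m$ internally disjoint short paths from $w$ to $u$. Call $\omega\in\Omega$ \textit{good} if
\begin{itemize}
\item $\omega\in S_w$ for some $w\in U''$, and
\item for every pair in $U''\times U'$, we have $\omega\in S_T$ for the interior $T$ of one of its paths.
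\end{itemize}
By Lemma~\ref{lem:sets} applied to singletons, the first condition fails on a fraction at most $2/h$ of $\Omega$. By the same lemma with $J=m\ge h^{9L}$, the second fails for a given pair on a fraction at most $4h^{1-5L}$. There are at most $h^{4L+4}$ pairs. So the fraction of elements that are not good is at most $2/h+4h^{5-L}<1/2$.

Let $\omega$ be good, and fix $w\in U''$ with $\omega\in S_w$. For each $u\in U'$ there is a short path from $w$ to $u$ whose internal vertices all have a column for $\omega$. By (A1), these columns all equal $g_{w,\omega}$. By (A2) on the last edge, $y_u[\omega]=g_{w,\omega}(u)$. Note that the same column $g_{w,\omega}$ serves for all $u\in U'$.

Let $\PP'\subseteq(\F^4)^{U'}$ be the space of restrictions of members of $\PP$ to $U'$. Collect the rows $y_u$, $u\in U'$, into a list $\bar y$ of $e$ elements of $(\F^4)^{U'}$. We have just shown that, for good $\omega$, all entries of $\bar y[\omega]$ lie in $\PP'$. More than half of $\Omega$ is good, so by interpolation all entries of $\bar y$ lie in $\PP'$. This proves $(*)$.

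It remains to pass from small subsets to $U$. Choose $U_0\subseteq U$ with $|U_0|\le\dim\PP$ such that every member of $\PP$ vanishing on $U_0$ vanishes on $U$. To do so, add points one at a time as long as one of them lowers the dimension of the vanishing subspace. Let $g$ be given by $(*)$ for $U_0$. For $u\in U$, let $g'$ be given by $(*)$ for $U_0\cup\{u\}$, which has at most $3h^2+1\le h^3$ elements. The entries of $g-g'$ vanish on $U_0$, hence at $u$, so $g(u)=y_u$. Thus $g(u)$ passes at $u$ for all $m^2$ points of $U$, and Lemma~\ref{lem:test} yields a $K$-clique.
\end{proof}

\subsection{From graphs to goals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $C\ge9$ with $C(r\theta-1)\ge8r$. Given $\Gamma$ and $K$, build $\Gamma^*$ by Theorem~\ref{thm:graph} and order its parts. Take a variable $X_w$ for each part $w$ and a variable $Y_x$ for each vertex $x$.

For class (a), take a predicate $p_T$ for each set $T=\{w_1<\dots<w_r\}$ of parts. With $T$ ranging over these sets, let
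\begin{gather*}
G_1=\{p_T(X_{w_1},\dots,X_{w_r})\},\\
G_2=\{p_T(Y_{x_1},\dots,Y_{x_r})\mid x_j\mbox{ is in part }w_j\mbox{ and }\{x_1,\dots,x_r\}\mbox{ is a clique}\}.
\end{gather*}
If $\Gamma$ has a $K$-clique, property (i) gives $G_1\preceq G_2$.

Suppose that it has none, and let $\rho$ be a correspondence. Whenever $X_w$ occurs in $\phi(\rho)$, we have $X_w\rho=Y_x$ for a vertex $x$ of part $w$. These vertices form a selection, and distinct literals of $\phi(\rho)$ give distinct $r$-cliques in it. By (ii), the selection can be emptied by repeatedly deleting a vertex with fewer than $m^8$ remaining neighbours. Each deletion destroys at most $m^{8(r-1)}$ cliques of size $r$. Hence
\[\mcg(G_1,G_2)\le q\,m^{8(r-1)},\qquad\mbox{whereas}\qquad|G_1|^\theta\ge(q/r)^{r\theta}=\Omega(q\,m^{8r}).\]
So $\mcg(G_1,G_2)<|G_1|^\theta$ once $m$ exceeds a constant.

A polynomial-time algorithm for Gap-MCGP$(\theta)$ would thus decide $K$-clique in time $n^{O(1)}$, with an exponent independent of $K$, whenever $n$ exceeds a computable function of $K$. Smaller graphs are handled by exhaustive search in time depending only on $K$. This gives $\mathrm{FPT}=\mathrm{W}[1]$.

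For class (b), replace $p_T(\dots)$ by $c(t_T,\dots)$, where $c$ is a constraint predicate and the $t_T$ are distinct numerals $s(s(\cdots0\cdots))$ of depth at most $\binom qr$. The sets $\phi(\rho)$ keep their sizes.

For class (c), take further variables $X'_w$ and $Y'_w$ for each part $w$, and write $\pi(x)$ for the part of a vertex $x$. Let $G_1$ consist of the atoms $p(X'_{w_1},X_{w_1},\dots,X'_{w_r},X_{w_r})$ with $w_1<\dots<w_r$. Let $G_2$ consist of the atoms $p(Y'_{\pi(x_1)},Y_{x_1},\dots,Y'_{\pi(x_r)},Y_{x_r})$ for all ordered $r$-cliques. If $X_w$ occurs in $\phi(\rho)$, then $X_w\rho=Y_x$ and $X'_w\rho=Y'_{\pi(x)}$ for some $x$. Since $\rho$ is injective, these vertices $x$ again form a selection, and the rest of the argument is unchanged.
\end{proof}

The graph $\Gamma^*$ can also be read as a constraint satisfaction problem.

\begin{corollary}\label{cor:csp}
Let $0<\varepsilon<1$. Consider constraint satisfaction problems with $q$ variables, explicitly listed domains, and one explicitly listed constraint on each pair of variables. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm distinguishes, for all sufficiently large $q$, the satisfiable ones from those in which every assignment satisfies at most $q^{1+\varepsilon}$ constraints.
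\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:graph} with $C>8/\varepsilon$. If a part is empty, $\Gamma$ has no $K$-clique. Otherwise use the parts as domains and adjacency as the constraints. In case (i) the problem is satisfiable. In case (ii) every selection spans at most $qm^8$ edges, which is at most $q^{1+\varepsilon}$ for large $m$. We conclude as in the previous proof.
\end{proof}

\section{Anti-unification algorithm}\label{sec:algo}

We now attain the exponent $1/r$. Like the algorithm of~\cite{YV19}, ours repeatedly forces a pair of literals into the current generalization. It differs in that it works on links, and restarts from every small set of links, which it then keeps fixed. These sets play the role of the kernels in the sunflower lemma of Erd\H{o}s and Rado~\cite{ER}, and the analysis is a weighted form of their argument.

\begin{definition}[Support and kernel]
A correspondence $\sigma$ is a \emph{support} if $\dom(\sigma)=\vars(A)$ and $A\sigma\in G_2$ for some $A\in G_1$. A \emph{kernel} is a subset of a support.
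\end{definition}

The enforcement operator of~\cite{YV19} has a direct counterpart for links.

\begin{definition}[Enforcement]
For correspondences $\rho$ and $\sigma$, the correspondence $\rho\enforce\sigma$ consists of $\sigma$ and of those links of $\rho$ that share no variable with $\sigma$.
\end{definition}

\begin{example}
In Example~\ref{ex:swap} the supports are $\rho=\{(X,Y)\}$ and $\sigma=\{(X,Z)\}$. We have $\rho\enforce\sigma=\sigma$, so a single enforcement leads from $k+1$ literals to $M$.
\end{example}

\begin{algorithm}[hbtp]
\caption{Computing a common generalization of $G_1$ and $G_2$}
\label{alg:kernel}
\begin{algorithmic}
\State $G\gets\emptyset$
\For{every kernel $\kappa$}
\State $\rho_\kappa\gets\kappa$
\While{some support $\sigma\supseteq\kappa$ satisfies $|\phi(\rho_\kappa\enforce\sigma)|>|\phi(\rho_\kappa)|$}
\State $\rho_\kappa\gets\rho_\kappa\enforce\sigma$
\EndWhile
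\If{$|\phi(\rho_\kappa)|>|G|$}
\State $G\gets\phi(\rho_\kappa)$
\EndIf
\EndFor
\State \Return $G$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
On goals of width $r\ge1$, Algorithm~\ref{alg:kernel} runs in time $2^rN^{O(1)}$ and returns a common generalization with at least $\mcg(G_1,G_2)^{1/r}/(2r+1)$ literals.
\end{theorem}
\begin{proof}
A pair of literals determines at most one support. There are thus at most $N^2$ supports and $2^rN^2$ kernels, and each while loop makes at most $N$ improvements. This gives the running time.

Let $M=\mcg(G_1,G_2)$, let $\Phi$ be the size of the output, and put $\lambda=2r\Phi$. We may assume $M\ge1$. Then a support exists and is itself a kernel, so $\Phi\ge1$. Fix $\rho^*$ with $|\phi(\rho^*)|=M$. For $\sigma\subseteq\rho^*$, let $\mu(\sigma)$ count the literals $A\in\phi(\rho^*)$ with $\vars(A)=\dom(\sigma)$. These numbers add up to $M$, and $\sigma$ is a support whenever $\mu(\sigma)>0$. Moreover $\mu(\emptyset)\le\Phi$, since common ground literals belong to every $\phi(\rho)$.

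Let $\rho_\kappa$ denote the final correspondence for the kernel $\kappa$, and note that it contains $\kappa$. For a link $\ell=(X,Y)$, let $c_\kappa(\ell)$ count the literals $A\in\phi(\rho_\kappa)$ such that $X$ occurs in $A$ or $Y$ occurs in $A\rho_\kappa$. Each literal is counted for at most $2r$ links of $\rho^*$, so
\begin{equation}\label{eq:total}
\sum_{\ell\in\rho^*}c_\kappa(\ell)\le\lambda.
\end{equation}
We claim that if $\kappa\subsetneq\sigma\subseteq\rho^*$ and $\mu(\sigma)>0$, then
\begin{equation}\label{eq:local}
\mu(\sigma)\le\sum_{\ell\in\sigma\setminus\kappa}c_\kappa(\ell).
\end{equation}
Consider a literal of $\phi(\rho_\kappa)$ that is not counted on the right. Each link it uses either belongs to $\kappa$ or shares no variable with $\sigma$, so the literal remains in $\phi(\rho_\kappa\enforce\sigma)$. That set also contains the $\mu(\sigma)$ literals counted on the left. These differ from the former ones, because each contains a variable of a link in $\sigma\setminus\kappa$. If \eqref{eq:local} failed, enforcing $\sigma$ would therefore be an improvement, and the while loop would not have ended.

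Now run the following random process, starting from the empty set. When the current set is a kernel $\kappa\subseteq\rho^*$, add one link, choosing $\ell\in\rho^*\setminus\kappa$ with probability $c_\kappa(\ell)/\lambda$, and stop with the remaining probability. Stop also when the current set is not a kernel. By \eqref{eq:total} this is well defined.

Let $\sigma\subseteq\rho^*$ have $j\ge1$ links and $\mu(\sigma)>0$. Every proper subset of $\sigma$ is a kernel, from which by \eqref{eq:local} the process adds a link of $\sigma$ with probability at least $\mu(\sigma)/\lambda$. So it is at $\sigma$ after $j$ steps with probability at least $(\mu(\sigma)/\lambda)^j\ge\mu(\sigma)/\lambda^j$. For fixed $j$ these events are disjoint, whence $\sum_{|\sigma|=j}\mu(\sigma)\le\lambda^j$. Altogether,
\[M\le\Phi+\lambda+\lambda^2+\dots+\lambda^r\le(\Phi+\lambda)^r=\bigl((2r+1)\Phi\bigr)^r.\qedhere\]
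\end{proof}

The local search of~\cite{YV19} only ever enlarges its current generalization. Started from the output of Algorithm~\ref{alg:kernel}, it thus returns a $k$-swap stable generalization that keeps the guarantee of Theorem~\ref{thm:algo}. Our two bounds combine as follows.

\begin{corollary}\label{cor:threshold}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and fix $r\ge2$ and $0<\theta\le1$. There is a polynomial-time algorithm that returns a common generalization of size $\Omega(\mcg(G_1,G_2)^\theta)$ on all goals of width $r$ if and only if $\theta\le1/r$. The same holds under the promise $G_1\preceq G_2$.
\end{corollary}
\begin{proof}
For $\theta\le1/r$ use Theorem~\ref{thm:algo}. Suppose that an algorithm achieves some $\theta>1/r$ under the promise, and choose $1/r<\theta'<\theta$. Run it within its time bound, and accept if it produces a common generalization with at least $|G_1|^{\theta'}$ literals. As usual, a generalization is returned together with its renamings, so this can be checked. The procedure solves Gap-MCGP$(\theta')$ whenever $|G_1|$ exceeds a constant, and exhaustive search handles the other inputs in polynomial time. This contradicts Theorem~\ref{thm:main}.
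\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have shown that for goals of fixed width $r\ge2$, polynomial time suffices to recover a constant fraction of the $r$-th root of the optimum, and that no larger power can be guaranteed unless $\mathrm{FPT}=\mathrm{W}[1]$. The lower bound holds over a fixed signature of constraints, and even when one goal generalizes the other.

Three questions remain. First, our hard instances have $|G_1|$ polylogarithmic in $n$ and can be solved in time quasi-polynomial in $n$, so a proof from $\mathrm{P}\ne\mathrm{NP}$ alone would presumably need different ones. Second, $|G_1|$ is not bounded by a function of $K$, so we do not exclude algorithms running in time $f(|G_1|)\,N^{O(1)}$ for arbitrary $f$. Third, for atoms over a single predicate of arity $2r$, our results only place the best exponent between $1/(2r)$ and, under the same assumption, $1/r$.

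\end{document}
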